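# Shortest decompositions of graph filters: discontinuity and hardness of approximation

Claude

*Autonomous unpublished manuscript*

*Abstract*—This letter asks how many directly implementable factors a given graph filter needs when every node stores one number. On connected $n$-node graphs of bounded degree, $O(n)$ factors always suffice. By attaching long cycles to a small graph, we show that on such graphs it is NP-hard, for every $\epsilon>0$, to tell a product of three factors from a filter that $n^{1-\epsilon}$ factors cannot reproduce even with entrywise error $n^{-4}$. The same construction gives filters that take three factors with complex coefficients but $\Omega(n)$ with real ones. We end with an explicit filter, on a planar graph of maximum degree three, that is a limit of products of two factors and yet needs more than $(n-1)/6$.

## I. Introduction

When a graph signal is stored across a network, a filter has to be carried out through exchanges between neighbors. The number of rounds of exchange is then a basic cost, and several design methods try to keep it small [2], [3].

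Cheng [1] showed that every filter on a connected graph with $n$ nodes and diameter $D$ is a product of $O(n^2D)$ directly implementable filters, each taking one round. He observed that a particular filter can need far fewer, and shortened one example by hand. Kar, Püschel and Moura [4] state that $n$ rounds suffice for almost all complex filters on a Hamiltonian digraph. They ask for efficient designs, and for shorter decompositions of specific filters. This leaves the question of how close a general method can come to the optimum for the filter at hand.

*Contribution:* we show that on graphs of bounded degree, unless P = NP, no polynomial-time method comes within a factor $n^{1-\epsilon}$ of the optimum. The exponent is best possible, since parallel elimination comes within $O(n)$. The hardness survives an inverse-polynomial error in the filter. We also show that the optimum can jump from a constant to $\Omega(n)$ under an arbitrarily small change of the filter, or under a change of the coefficient field. All three results come from a filter whose main part cannot be spread over several rounds, unless there are enough rounds for signals to travel halfway around a long cycle.

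## II. Problem setup

Graphs are undirected, and $\mathbb F$ is a subfield of $\mathbb C$. We write $A[S]$ for a principal submatrix, with $\det A[\emptyset]=1$, and $\|\cdot\|$ for the spectral norm.

*Definition 1 (Number of rounds).* As in [1], a matrix is directly implementable on $G$ if its nonzero off-diagonal entries lie on edges of $G$. Let $\mathcal M_G^{(k)}(\mathbb F)$ be the set of products of $k$ such matrices over $\mathbb F$. Let $k_{\mathbb F}(M)$ be the least $k\ge1$ with $M\in\mathcal M_G^{(k)}(\mathbb F)$.

*Remark 1.* If $G$ is connected and has bounded degree, then $k_{\mathbb F}(M)=O(n)$ for every $M$ over $\mathbb F$. This follows from standard techniques (cf. [5], [6]), which we recall.

The nodes can be ordered so that consecutive ones are at distance at most three [7]. Call a set of $2\times2$ operations on disjoint consecutive pairs a layer. Each operation takes at most five rounds of swapping and updating along a short path, and each such path meets $O(1)$ others. So a layer takes $O(1)$ rounds.

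Odd-even transposition sort realizes any permutation in $n$ layers. For the reversal, it exchanges every pair of signals exactly once. Attach the update $x_i\leftarrow x_i+a_{ij}x_j$ to the exchange of $i>j$, and then undo the reversal. The $(i,j)$ entry of the result is $a_{ij}$ plus a polynomial in the $a_{i'j'}$ with $i'-j'<i-j$. Hence every unit lower triangular matrix takes $2n$ layers, and so does every unit upper triangular one. Elimination with complete pivoting writes $M$ as a product of two such matrices, two permutations and a diagonal matrix.

All our lower bounds use the following construction.

*Definition 2 (Ring construction).* A *core* is a pair $(H,\Gamma)$ of connected graphs. The nodes of $H$ form a set $T$ of $r\ge2$ *terminals* and a set $Y$ of pairwise nonadjacent *hubs*. The graph $\Gamma$ has node set $T$ and adjacency matrix $R$.

Let $L\ge9$ with $L\equiv1\pmod 4$. The graph $G$ is obtained from $H$ by attaching to each terminal $v$ a *ring*, which is a cycle through $v$ and $L-1$ new nodes. Thus $n=rL+|Y|$. The filter $M$ has $M_{ij}=1$ if $ij$ is a ring edge or an edge of $\Gamma$, or if $i=j\in Y$. Its other entries are zero.

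*Definition 3 (Responses).* The set $\mathcal S(\mathbb F)$ of *responses* of $H$ consists of the $T\times T$ matrices
$$W+\sum_{h\in Y}b_hc_h^{\mathsf T},$$
where $W$ is directly implementable over $\mathbb F$ on the subgraph of $H$ induced by $T$, and $b_h,c_h\in\mathbb F^T$ vanish outside the neighbors of $h$.

*Remark 2.* A response remains a response if we add a diagonal matrix over $\mathbb F$, or multiply by one on either side.

## III. Main result

The edges of $\Gamma$ need not be edges of $G$, so the hubs must supply them. One might expect that a hub which cannot do all its work at once could do it in a few installments. Our first theorem shows that the rings prevent this.

**Theorem 1 (Few rounds or many).** *In the ring construction:*

*(a) If $R\in\mathcal S(\mathbb F)$, then $k_{\mathbb F}(M)\le3$.*

*(b) If $R\notin\mathcal S(\mathbb F)$, then $k_{\mathbb F}(M)>L/2$.*

We need three lemmas. In the ring of each terminal $v$, mark one edge $vv'$ incident to $v$. If $A$ is directly implementable, or $A=M$, let $A(y)$ be obtained by multiplying each entry $A_{v'v}$ by a variable $y_v$ and each $A_{vv'}$ by $y_v^{-1}$. This is the Floquet matrix familiar from periodic graph operators [8]. The *monomial* of a walk is the product of the factors $y_v^{\pm1}$ that it collects. Let $\mu_{ij}$ be the monomial of a shortest path from $j$ to $i$. It has at most two such factors.

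**Lemma 1.** *We have $M(y)_{ij}=M_{ij}\mu_{ij}$. If $P=A_k\cdots A_1$ with directly implementable factors and $2k<L$, then*
$$\big(A_k(y)\cdots A_1(y)\big)_{ij}=P_{ij}\mu_{ij}.$$

*Proof.* The first claim holds because a ring edge is a shortest path, and a shortest path between terminals uses no ring edge.

A closed walk crosses all edges of a given ring the same net number of times. If its length is less than $L$, that number is zero. So all walks of length at most $k$ from $j$ to $i$ have monomial $\mu_{ij}$. The second claim follows by expanding the product over walks. □

Put $u_v=y_v+y_v^{-1}$ and $\Phi(y)=\det(R+\operatorname{diag}(u_v))$.

**Lemma 2.** *(i) We have $\det M(y)=\Phi(y)$, and $\Phi$ is an irreducible Laurent polynomial over $\mathbb C$.*

*(ii) Let $A$ be directly implementable over $\mathbb F$. For $S\subseteq T$, let $m_S$ be the coefficient of $\prod_{v\notin S}y_v$ in $\det A(y)$. Suppose that $m_\emptyset\ne0$, and that $m_\emptyset m_{\{v,w\}}\neq m_{\{v\}}m_{\{w\}}$ for every edge $vw$ of $\Gamma$. Then some $R'\in\mathcal S(\mathbb F)$ satisfies $\det R'[S]=m_S/m_\emptyset$ for all $S$.*

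*Proof.* Let $A$ be directly implementable or equal to $M$. Let $d_v$ be the determinant of $A$ on the new nodes of the ring of $v$. Let
$$g_v=\alpha_vy_v+\beta_vy_v^{-1}+\gamma_v$$
be the determinant of $A(y)$ on the whole ring, with its $(v,v)$ entry replaced by zero.

Each cycle of a permutation contributing to $\det A(y)$ lies within $T\cup Y$ or within one ring. Grouping by the set $S$ of terminals that are not moved within their rings gives
$$\det A(y)=\sum_{S\subseteq T}\det A[S\cup Y]\prod_{v\in S}d_v\prod_{v\notin S}g_v.\tag{1}$$

(i) For $A=M$ we have $d_v=(-1)^{(L-1)/2}=1$. Since $L$ is odd, only the two rotations of the ring contribute to $g_v$, so $g_v=u_v$. Thus (1) equals $\Phi$.

Next, $f=u_vu_w-1$ is irreducible. Indeed, $y_vy_wf$ is a quadratic in $y_v$ with coprime coefficients. Its discriminant $y_w^2-4(y_w^2+1)^2$ has four simple roots and is therefore not a square.

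Now suppose that $\Phi=\Phi_1\Phi_2$. The *width* in a variable, meaning its largest exponent minus its smallest, is additive under multiplication. The width of $\Phi$ is two in every variable. Take an edge $vw$ of $\Gamma$, and order the monomials in the other variables lexicographically. The leading coefficient of $\Phi$ is then $f$, and it is the product of the leading coefficients of $\Phi_1$ and $\Phi_2$. So one factor has width two in both $y_v$ and $y_w$, and the other has width zero in both. As $\Gamma$ is connected, one factor has width zero in every variable and is a unit.

(ii) By (1), $m_\emptyset=\det A[Y]\prod_v\alpha_v$. So every $\alpha_v$ is nonzero, and the diagonal matrix $A[Y]$ is invertible. Its Schur complement $R_0$ in $A[T\cup Y]$ is a response.

If some $d_v$ vanished, (1) would be $g_v$ times a function of the other variables. This would give $m_\emptyset m_{\{v,w\}}=m_{\{v\}}m_{\{w\}}$ for all $w\ne v$, contrary to assumption. Hence (1) can be written as
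$$\det A(y)=m_\emptyset\det\Big(R'+\operatorname{diag}\big(y_v+\tfrac{\beta_v}{\alpha_v}y_v^{-1}\big)\Big),$$
where $R'=\operatorname{diag}(d_v/\alpha_v)R_0+\operatorname{diag}(\gamma_v/\alpha_v)\in\mathcal S(\mathbb F)$. Comparing coefficients finishes the proof. □

The exact case of the next lemma is due to Engel and Schneider [9]. We also need a limiting form, which we prove using the cycle sums of [10].

**Lemma 3.** *Let $R$ be the adjacency matrix of a fixed connected graph. If the principal minors of a sequence of complex matrices $R'$ tend to those of $R$, then $\Theta^{-1}R'\Theta\to R$ for suitable diagonal matrices $\Theta$. If a matrix $R'$ over $\mathbb F$ has the same principal minors as $R$, then $\Theta^{-1}R'\Theta=R$ for a diagonal $\Theta$ over $\mathbb F$.*

*Proof.* For a node set $X$, let $C_X=\sum_\pi\prod_{i\in X}R'_{i\pi(i)}$, where $\pi$ ranges over the permutations of $X$ having a single cycle. The minor $\det R'[X]$ is $\pm C_X$ plus a polynomial in the cycle sums of proper subsets. So every $C_X$ tends to its value for $R$. In particular, $R'_{ii}\to0$ and $R'_{ij}R'_{ji}\to R_{ij}^2$.

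Fix a spanning tree. After a diagonal similarity over the field of $R'$, one entry on each tree edge equals 1, and the opposite entry then tends to 1. We prove that $R'_{ij}\to R_{ij}$ by induction on the tree distance between $i$ and $j$.

Suppose that this distance is at least two, and let $X$ be the node set of the tree path from $i$ to $j$. Then
$$C_X=h'R'_{ij}+h''R'_{ji}+h''',$$
where $h',h'',h'''$ are polynomials in entries already known to converge. Both $h'$ and $h''$ tend to the number $h\ge1$ of Hamiltonian paths from $i$ to $j$ in the subgraph induced by $X$. So the sum of $h'R'_{ij}$ and $h''R'_{ji}$ tends to $2hR_{ij}$, and their product tends to $h^2R_{ij}^2$. Both therefore tend to $hR_{ij}$, which completes the induction.

The exact case follows by taking a constant sequence. □

*Proof of Theorem 1.* (a) Write $R=W+BC$, where $B$ has columns $b_h$ and $C$ has rows $c_h^{\mathsf T}$. Pad these matrices with zeros at the new ring nodes, and let $Z$ be $W$ plus the adjacency matrix of the rings. With the hubs listed last,
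$$M=\begin{pmatrix}I&-B\\0&I\end{pmatrix}\begin{pmatrix}Z&B\\-C&I\end{pmatrix}\begin{pmatrix}I&0\\C&I\end{pmatrix}.\tag{2}$$
Each factor is directly implementable.

(b) Suppose that $M=A_k\cdots A_1$ over $\mathbb F$ with $k\le L/2$. Since $L$ is odd, $2k<L$. By Lemmas 1 and 2(i), $\Phi=\prod_t\det A_t(y)$, and some $\det A_t(y)$ is a unit multiple of $\Phi$. Its exponents lie in $\{-1,0,1\}$, so it is a constant multiple.

For this factor, $m_S/m_\emptyset=\det R[S]$. These ratios are $0$ on single terminals and $-1$ on edges of $\Gamma$, so Lemma 2(ii) gives a response with the principal minors of $R$. By Lemma 3 and Remark 2, $R\in\mathcal S(\mathbb F)$. □

How complicated can the condition $R\in\mathcal S(\mathbb F)$ be? It can express any system of polynomial equations. Shitov [11] proved a universality result of this kind for low-rank matrix completion. We give a direct construction with bounded degrees.

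**Theorem 2 (Encoding equations).** *Given a system of polynomial equations with integer coefficients, one can build in polynomial time a core $(H,\Gamma)$, with degrees bounded by an absolute constant, such that for every $\mathbb F\subseteq\mathbb C$, the system has a solution in $\mathbb F$ if and only if $R\in\mathcal S(\mathbb F)$.*

*Proof.* We first pass to a system in *nonzero* unknowns whose equations have the forms
$$x_1+\dots+x_m=q\quad(m\le6,\ q\in\{0,1\}),\qquad x_1x_2x_3=-1.\tag{3}$$
By naming intermediate results, we may start from equations $x_1=1$, $x_1+x_2=x_3$ and $x_1x_2=x_3$. Move each right side $x_3$ to the left, using a new unknown $\bar x_3$ with $x_3+\bar x_3=0$. Write every unknown as a sum of two nonzero unknowns, and expand. Finally, replace each quadratic term $xx'$ by a new unknown $z$, subject to $xx'z'=-1$, $zz'z''=-1$ and $z''=1$.

Next, give each occurrence of an unknown its own copy. Tie consecutive copies $x,x'$ together by $x+z=0$ and $z+x'=0$, with $z$ new. Now each unknown occurs at most three times and at most once per equation, and two unknowns share at most one equation. All these steps preserve solvability in $\mathbb F$.

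*The core.* Create an index for each sum equation, an index for each position in a product equation, and a *private* index for each unknown. The *block* of an unknown consists of its private index and the indices where it occurs. The block of a product equation consists of its three positions. Blocks have at most four indices, each index lies in at most six blocks, and two blocks share at most one index.

We prescribe values for the following ordered pairs:

- The pair $(i,i)$ gets $q$ if $i$ is a sum equation with right side $q$, and $0$ if $i$ is a position in a product.
- The pairs $(p,i)$ and $(i,p)$ get 1 if $p$ is private and $i$ is another index of its block.
- The pairs $(i,j),(j,l),(l,i)$ get 1 for each product block $(i,j,l)$.

Each index $i$ has three terminals $i^+,i^0,i^-$. The graph $\Gamma$ consists of the edges $i^0i^+$ and $i^0i^-$, a path through all the $i^0$, and an edge $i^+j^-$ whenever $(i,j)$ has prescribed value 1.

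Call the pair $\{i^+,j^-\}$ prescribed if $(i,j)$ is. In $H$, each block $N$ has a hub adjacent to $i^+$ and $i^-$ for all $i\in N$. Two terminals are adjacent in $H$ when their pair is not prescribed and they either share a hub or are adjacent in $\Gamma$. Both graphs are connected and have bounded degree.

*From a solution to a response.* We take $b_N=c_N=a_N$. For the block of an unknown $x$, with private index $p$ and other indices $i$, set
$$a_N(p^+)=1,\quad a_N(p^-)=1/x,\quad a_N(i^+)=x,\quad a_N(i^-)=1.$$
For the block $(i,j,l)$ of $x_1x_2x_3=-1$, give $a_N$ the values $-x_1,\ x_1x_2,\ 1$ at $i^+,j^+,l^+$, and the values $1,\ -1/x_1,\ -x_3$ at $i^-,j^-,l^-$.

At a pair $\{i^+,i^-\}$ with $i$ not private, the block of an unknown contributes its value, and a product block contributes minus the value in that position. Every other prescribed pair lies in one block, which contributes 1. So $W=R-\sum_Na_Na_N^{\mathsf T}$ vanishes on all prescribed pairs. It also vanishes on the other nonedges of $H$, and hence $R\in\mathcal S(\mathbb F)$.

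*From a response to a solution.* For any response $R'=W+\sum_Nb_Nc_N^{\mathsf T}$, put
$$\tau_{N,i}=b_N(i^+)\,c_N(i^-)\,R'_{i^-i^0}\,R'_{i^0i^+}.$$
Let $\langle i_1,\dots,i_m\rangle$ be the product of the entries of $R'$ along the closed sequence
$$i_1^-,i_1^0,i_1^+,\ i_2^-,i_2^0,i_2^+,\ \dots,\ i_m^-,i_m^0,i_m^+,\ i_1^-.$$
Since $W$ vanishes on prescribed pairs, the three kinds of prescription give
$$\sum_{N\ni i}\tau_{N,i}=\langle i\rangle,\qquad \tau_{N,p}\tau_{N,i}=\langle p,i\rangle,\qquad \tau_{N,i}\tau_{N,j}\tau_{N,l}=\langle i,j,l\rangle.\tag{4}$$
If $R'=R$, the right sides are the prescribed value of $(i,i)$, then 1, and 1.

Give the unknown with block $N$ the value $x=1/\tau_{N,p}$. The second identity says that $\tau_{N,i}=x$ at each of its occurrences. The first then gives the sum equations, and shows that the three values in a product block are $-x_1,-x_2,-x_3$. The third gives $x_1x_2x_3=-1$. □

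Let $s=|T|+|Y|$ and fix a positive integer $a$. If $L$ is the least admissible length with $L\ge(2s)^a$, then $n$ is polynomial in $s$, and
$$r\le n^{1/a},\qquad L/2\ge n/(2s)\ge n^{1-1/a}.\tag{5}$$

**Corollary 1.** *The following hold for symmetric 0/1 filters on connected graphs of bounded degree.*

*(a) For every $\epsilon>0$, distinguishing $k_{\mathbb R}(M)\le3$ from $k_{\mathbb R}(M)>n^{1-\epsilon}$ is $\exists\mathbb R$-hard, that is, at least as hard as deciding the real solvability of polynomial systems.*

*(b) There is an infinite family with $k_{\mathbb C}(M)\le3$ and $k_{\mathbb R}(M)=\Theta(n)$. There is another with $k_{\mathbb R}(M)\le3$ and $k_{\mathbb Q}(M)=\Theta(n)$.*

*Proof.* Combine Theorems 1 and 2. For (a), use (5) with $a\ge1/\epsilon$. For (b), encode $x^2=-1$ or $x^2=2$, let $L$ grow, and use Remark 1. □

So far the filter had to be reproduced exactly. Does a small tolerance make the problem easy? It does not.

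**Theorem 3 (Inapproximability).** *There is a constant $\Delta$ such that, for every $\epsilon>0$, the following is NP-hard. Given a connected $n$-node graph $G$ of maximum degree at most $\Delta$ and a symmetric 0/1 filter $M$, distinguish between these two cases:*

*(a) $M$ is a product of three directly implementable filters with integer entries in $[-7,7]$.*

*(b) Every $P\in\mathcal M_G^{(k)}(\mathbb C)$ with $k\le n^{1-\epsilon}$ differs from $M$ by more than $n^{-4}$ in some entry.*

A perturbation of $\Phi$ may factor, so the proof needs a stable substitute for irreducibility.

**Lemma 4.** *Consider a sequence of ring constructions with $n\to\infty$, $r\le n^{1/100}$ and $\Gamma$ of bounded degree. Suppose that each has a filter $P\in\mathcal M_G^{(k)}(\mathbb C)$ with $2k<L$ and $\max_{i,j}|P_{ij}-M_{ij}|\le n^{-4}$. Then, for large $n$, there is an $R'\in\mathcal S(\mathbb C)$ with $\det R'[S]=\det R[S]+o(1)$, uniformly over $|S|\le9$.*

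*Proof.* Write $P=A_k\cdots A_1$ and $\Psi_t=\det A_t(y)$. Put $\rho=n^{1/50}$ and $\delta=\rho^4/n$. We work in the region where $1/\rho\le|y_v|\le\rho$ for all $v$. There, Lemma 1 gives
$$\|A_k(y)\cdots A_1(y)-M(y)\|\le\rho^2/n^3.$$

The block of $M(y)$ on the non-terminal nodes is constant and symmetric. Its eigenvalues are among $1$ and $2\cos(\pi j/L)$ for $0<j<L$, so its inverse has norm at most $n$. Its Schur complement is $R+\operatorname{diag}(u_v)$, and the two off-diagonal blocks have norm at most $2\rho$. The perturbation thus changes the Schur complement by $O(\rho^2n^2\cdot\rho^2/n^3)=O(\delta)$. Hence
$$\prod_t\Psi_t\ \doteq\ \det\big(R+\operatorname{diag}(u_v)+E(y)\big),\qquad\|E(y)\|=O(\delta),\tag{6}$$
where $E$ is holomorphic and $\doteq$ means equality up to a nonvanishing holomorphic factor.

*Locating zeros.* Fix a large constant $\Lambda\ge4$, depending only on the degree bound. Fix $v$, and let $\Lambda\le|y_z|\le\rho$ for all $z\ne v$. Eliminating the other terminals in (6) gives $\prod_t\Psi_t\doteq u_v+e(y)$ with $|e|\le1/4$. Likewise $\Phi\doteq u_v+e_0$, where $e_0$ does not depend on $y_v$, $|e_0|\le1/4$, and $e-e_0=O(\delta)$.

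On the boundaries of the two discs $|y_v\mp\sqrt{-1}|<1/2$ we have $|u_v|\ge1/2$. By Rouché's theorem, $u_v+e$ has exactly one zero $\eta_\pm$ in each disc, and it is simple. Let $\eta^0_\pm$ be the corresponding zeros of $u_v+e_0$. From
$$(\eta_\pm-\eta_+^0)(\eta_\pm-\eta_-^0)/\eta_\pm=e_0-e=O(\delta)$$
we obtain
$$\eta_\pm-\eta^0_\pm=O(\delta).\tag{7}$$

Exactly one factor $\Psi_t$ vanishes at $\eta_\pm$. Call its index $t(v,\pm)$. This index is locally constant in the other variables. They range over a connected set, so it does not depend on them.

*One factor holds all these zeros.* We claim that for large $n$, the four indices $t(v,\pm),t(w,\pm)$ agree for every edge $vw$ of $\Gamma$. If not, choose an offending edge in infinitely many instances, and set $y_z=\rho$ for $z\ne v,w$. Then (6) becomes
$$\prod_t\Psi_t\doteq f+o(1),\qquad f=u_vu_w-1,$$
uniformly on compact subsets of $(\mathbb C\setminus\{0\})^2$.

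Take $t=t(v,+)$. The restriction of $\Psi_t$ is a nonzero Laurent polynomial in $y_v,y_w$ with exponents in $\{-1,0,1\}$. Normalize its coefficient vector, and pass to a subsequence on which it tends to some $\Psi_\infty\ne0$.

For each fixed $y_w$ with $|y_w|\ge\Lambda$, a limit point of the zeros $\eta_+$ gives a common zero of $\Psi_\infty$ and $f$. So these polynomials have infinitely many common zeros. As $f$ is irreducible, it divides $\Psi_\infty$, and the bound on the exponents makes the quotient constant.

When either variable is set to $\Lambda$, $f$ has a zero in both discs of the other variable. By Hurwitz's theorem, so does $\Psi_t$ for large $n$. All four indices therefore equal $t$, a contradiction. Since $\Gamma$ is connected, a single index $t$ serves for all terminals.

*Reading off coefficients.* Consider the torus where $|y_z|=\rho$ for all $z$, and fix all variables except $y_v$. Then $y_v\Psi_t$ and $y_v\Phi$ are nonzero quadratics in $y_v$, with roots $\eta_\pm$ and $\eta_\pm^0$ respectively. By (7), moving $y_v$ along its circle changes $\Psi_t/\Phi$ by a factor $1+O(\delta)$. Moving one coordinate at a time, we find a constant $c\ne0$ such that
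$$\Psi_t=c\,\Phi\,(1+O(r\delta))$$
on the whole torus. There, $|\Phi|\le(\rho+O(1))^r=O(\rho^r)$, because $r=o(\rho)$. Cauchy's estimate for the coefficients $m_S$ of $\Psi_t$ now gives, for $|S|\le9$,
$$|m_S/c-\det R[S]|=O(r\delta\rho^9)=O(n^{-0.73}).$$
So Lemma 2(ii) applies to $A_t$ and provides $R'$. □

*Proof of Theorem 3.* Exact cover by 3-sets is NP-hard even when each element lies in exactly three of the sets [12]. Give each set an unknown $x$, where $x=-1$ means that the set is chosen. Force $x=\pm1$ by the equations
$$z=1,\qquad z+z'=0,\qquad x\cdot x\cdot z'=-1,\tag{8}$$
with new unknowns $z,z'$ for each set. For each element, require $x_1+x_2+x_3=1$ over the three sets containing it.

This system has the form (3). Apply the copying step and the core construction from Theorem 2, and choose $L$ as in (5) with $a\ge\max(100,1/\epsilon)$.

If an exact cover exists, every unknown can be taken to be $\pm1$, and then every nonzero entry of $a_N$ is $\pm1$. Each index lies in at most six blocks, so (2) gives case (a).

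It remains to show that every sufficiently large instance without a cover falls in case (b). Otherwise, a sequence of such instances satisfies the hypotheses of Lemma 4. Let $R'$ be the responses it provides.

Each right side in (4) is invariant under diagonal similarity, and involves at most nine terminals, which induce a connected subgraph of $\Gamma$. There are only finitely many graphs of that size. By Lemma 3, the right sides are therefore uniformly within $o(1)$ of their values for $R$.

Define $x=1/\tau_{N,p}$ as before. By (4), every equation of the copied system holds up to $o(1)$ once each occurrence of an unknown $x$ is replaced by some number $x(1+o(1))+o(1)$. An original unknown has at most five copies, so its copies agree with one another in the same sense. Equations (8) then give in turn
$$z=1+o(1),\qquad z'=-1+o(1),\qquad x=\pm1+o(1).$$
Round each $x$ to the nearer of $\pm1$. The three signs at any element sum to $1+o(1)$, and hence to 1. This is an exact cover, a contradiction. □

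## IV. A simple example

Let $H$ be a star with one hub and terminals $1,2,3$, and let $\Gamma$ be the path $1-2-3$. Then $G$ consists of three cycles, each joined to the hub by one edge. It is planar, has maximum degree three, and has $n=3L+1$ nodes. The filter $M$ only combines signals that are at most two hops apart.

**Theorem 4 (Discontinuity).** *This filter is a limit of real products of two directly implementable filters, but $k_{\mathbb C}(M)>(n-1)/6$.*

*Proof.* The off-diagonal entries of a response are $b_ic_j$. Since $R_{12}=R_{23}=1$, we would need $b_1\ne0$ and $c_3\ne0$, which contradicts $R_{13}=0$. So $R\notin\mathcal S(\mathbb C)$, and Theorem 1 gives the lower bound.

On the other hand, with the hub listed fourth and $\epsilon\neq0$,
$$\begin{pmatrix}-\epsilon&0&0&\epsilon^2\\0&-\epsilon^{-1}&0&\epsilon\\0&0&-\epsilon&\epsilon^2\\-\epsilon^{-1}&-\epsilon^{-2}&-\epsilon^{-1}&1\end{pmatrix}
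\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\ \epsilon^{-1}&\epsilon^{-2}&\epsilon^{-1}&1\end{pmatrix}
=\begin{pmatrix}0&1&\epsilon&\epsilon^2\\1&0&1&\epsilon\\ \epsilon&1&0&\epsilon^2\\0&0&0&1\end{pmatrix}.$$
Add the ring edges, with weight 1, to the left factor, and extend the right factor by the identity. Both are then directly implementable on $G$, and their product tends to $M$ as $\epsilon\to0$. □

A third factor, as in (2), clears the off-diagonal entries of the last column. So if $M_{13}=M_{31}$ is changed to any nonzero number, three rounds suffice exactly. At the value zero, $\Theta(n)$ rounds are needed.

## V. Conclusions and discussions

On connected graphs of bounded degree, the number of rounds of a filter lies between 1 and $O(n)$. Theorem 3 shows that, unless P = NP, no efficient method narrows this range by a fixed power of $n$ for all filters. Corollary 1 and Theorem 4 show that a change of field, or a passage to the limit, can cross the whole range up to constant factors.

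The lower bounds in [1] use distances and degrees of freedom. These arguments also apply to the closure of $\mathcal M_G^{(k)}$, as does any argument based on polynomial identities satisfied by that set. By Theorem 4, all such arguments can miss the true number of rounds of a filter by a factor of order $n$.

The closest earlier work is that of Le, Riccietti and Gribonval [13], [14]. They show that approximating a matrix by two factors with prescribed supports is NP-hard at inverse-polynomial accuracy, and that the set of such products need not be closed. Their results fix the number of factors, and so leave open whether a few more factors would remove both difficulties. Here the difficulties persist for $n^{1-\epsilon}$ and $\Omega(n)$ factors respectively, with one symmetric support of bounded degree. To our knowledge, no growing gap of either kind was known for this problem.

Our results concern the model of [1], in which a node keeps a single number between rounds, and we claim nothing for nodes with more memory. We have not optimized the tolerance $n^{-4}$, and we do not know whether Theorem 3 holds with a constant tolerance.
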